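\documentclass[11pt]{amsart}

\usepackage{amssymb, amsthm, amsmath, natbib, hyperref}
\usepackage[margin = 1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dgm}{\mathrm{Dgm}}
\newcommand{\DGM}{(\mathrm{Dgm}_p, w_p)}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\SQ}{sq}

\begin{document}

\title[Finite Representability of $\ell_r$ in Persistence Diagrams]{Finite Representability of $\ell_r$ in Persistence Diagrams with $1<p<\infty$ Wasserstein Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Persistence diagrams with the $p$-Wasserstein metric contain every finite subset of $\ell_p^d$, which for $p>2$ prevents a coarse embedding into a Hilbert space. For $1<p<\infty$, we prove that the finite subsets of $\ell_r$ embed into this space with bounded distortion if and only if $\min\{p,2\} \leq r \leq \max\{p,2\}$, and that the distortion can then be made arbitrarily close to $1$. For $2<r<p$, no such embeddings into $L_p$ exist. We also find the order of the optimal distortion for the finite subsets of every $\ell_r^d$, and we characterize the Orlicz sequence spaces whose finite subsets embed with bounded distortion.
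\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A feature map on persistence diagrams distorts the Wasserstein metric at least as much as it distorts any subset of diagrams. It is therefore useful to know which finite metric spaces occur in the space $\DGM$ of diagrams with the $p$-Wasserstein metric. \citet{BW} showed that all of them occur when $p=\infty$. For finite $p$, \citet{Wagner} embedded every finite subset of $\ell_p^d$ isometrically, and deduced that $\DGM$ has no coarse embedding into a Hilbert space when $p>2$. \citet{PW} proved that for $p>1$ the finite subsets of $\DGM$ are, up to arbitrarily small errors, those of the Wasserstein space over the plane. \citet{ANN} embedded the $1/p$-snowflake of every finite metric space almost isometrically into the Wasserstein space over $\R^3$, again for $p>1$.

Wagner's embedding extends by approximation to the finite subsets of $L_p$. Thus it reaches $\ell_r$ for $p \leq r \leq 2$, but when $p>2$ it reaches only $r=2$ and $r=p$. In particular, for $2<r<p$ the finite subsets of $\ell_r$ do not embed into $L_p$ with bounded distortion; see \citet[Theorem 1]{Naor} for the sharp rate. We determine which spaces $\ell_r$ can take the place of $\ell_p$ when $1<p<\infty$. For every $r$ between $2$ and $p$, all finite subsets of $\ell_r$ embed into $\DGM$ with distortion arbitrarily close to $1$ (Theorem \ref{thm:embed}). This range cannot be enlarged: for $1 \leq r \leq \infty$, the distortion needed for the finite subsets of $\ell_r^d$ is, up to a factor depending only on $p$,
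\[
d^{\gamma}, \qquad \text{where $\gamma$ is the distance from $1/r$ to the interval with endpoints $1/2$ and $1/p$}
\]
(Theorem \ref{thm:sharp}). The same theorem characterizes the Orlicz sequence spaces whose finite subsets embed with bounded distortion. Both lower bounds come from one restriction: a finite-dimensional normed space whose finite subsets embed with small distortion is close to a quotient of a subspace of $L_p$. For the Wasserstein space over $\R^3$ this is the only restriction (Theorem \ref{thm:three}). We do not know whether the same is true for diagrams, and we do not treat $p=1$.

The construction places many points along the edges of a planar electrical network. Such chains of points were used by \citet{ANN} to carry one unit of mass cheaply. We send many units through them, which produces a norm rather than a snowflake. This is a discrete form of the linearization of a Wasserstein metric to a negative Sobolev norm \citep[Section 7.6]{Villani}. The main step is to find a planar network whose norm contains $\ell_r^d$, and we use a diamond graph with a Wheatstone bridge in every diamond. For the lower bounds, the closest earlier results are the Markov type estimates for Wasserstein spaces of \citet{ANN} and \citet{Zolotov}, and the Markov convexity for $p=2$ reported by the former. These already restrict $r$. The new part of the lower bound is the linear statement about quotients.

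\section{Background}
\label{sec:background}

Throughout, $1<p<\infty$ and
\[
p' = \frac{p}{p-1}, \qquad p_- = \min\{p,2\}, \qquad p_+ = \max\{p,2\}.
\]
Vector spaces are real, and $[n] = \{1,\dots,n\}$.

\subsection{The space of persistence diagrams}

\begin{definition}
A \emph{persistence diagram} is a countable multiset in $\R^2_< = \{(x,y) : x<y\}$. A \emph{partial matching} pairs some points of one diagram bijectively with some points of another. Its \emph{cost} is the $\ell_p$ norm of the list containing $\|a-a'\|_\infty$ for each pair $(a,a')$, and $(y-x)/2$ for each unpaired point $(x,y)$ of either diagram. The distance $w_p$ is the infimum of the costs. The space $\DGM$ consists of the diagrams at finite distance from the empty diagram, with diagrams at distance zero identified.
\end{definition}

\begin{definition}
For a normed space $Z$ and tuples $P,P' \in Z^n$, let
\[
d_Z(P,P') = \min_{\sigma} \Big( \sum_{i=1}^n \|P(i) - P'(\sigma(i))\|_Z^p \Big)^{1/p},
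\]
where $\sigma$ ranges over the permutations of $[n]$.
\end{definition}

The next result removes the diagonal. It was proved for finite diagrams without repeated points, with an arbitrarily small additive error. Such diagrams are dense in $\DGM$, which gives the form below.

\begin{theorem}[{\citealt[Lemma 21 and its proof]{PW}}]
\label{thm:pw}
Let $Z = \ell_\infty^2$ and $\eps>0$. Every finite subset of $\DGM$ embeds with distortion at most $1+\eps$ into $(Z^n,d_Z)$ for some $n$.
\end{theorem}

\subsection{Bi-Lipschitz embeddings}

\begin{definition}
A map $f: (X,d) \to (Y,d')$ has \emph{distortion} at most $K$ if, for some $s>0$,
\[
s\, d(x,y) \leq d'(f(x),f(y)) \leq Ks\, d(x,y) \qquad (x,y \in X).
\]
Let $\kappa_p(X) \in [1,\infty]$ be the infimum of those $K \geq 1$ for which every finite subset of $X$ embeds into $\DGM$ with distortion at most $K$. If $X$ is a finite-dimensional normed space, let $\SQ_p(X)$ be the infimum of the distortions of linear isomorphisms from $X$ onto quotients of subspaces of $L_p$.
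\end{definition}

The number $\kappa_p(X)$ does not change when $X$ is replaced by a dense subset. We need the finite form of Krivine's theorem and, for one corollary, two nonembeddability results.

\begin{theorem}[\citealt{Krivine}; see also \citealt{MS}]
\label{thm:krivine}
Given $1 \leq r<\infty$, $K \geq 1$, $\eps>0$ and $d \in \mathbb{N}$, there is an $n$ such that every normed space $K$-isomorphic to $\ell_r^n$ has a subspace $(1+\eps)$-isomorphic to $\ell_r^d$.
\end{theorem}

\begin{theorem}[{\citealt{MN}; \citealt[Theorem 3]{Naor}}]
\label{thm:naor}
Let $2<r<\infty$, $1 \leq q<\infty$ and $0<\alpha \leq 1$. If $(L_r, \|x-y\|_r^\alpha)$ has a bi-Lipschitz embedding into $L_q$, then $q \geq r$ and $\alpha \leq r/q$.
\end{theorem}

We also use some standard facts about $L_p$. Let $\theta_1,\theta_2,\dots$ be independent uniform signs. Khintchine's inequality gives $(\EE|\sum_k a_k\theta_k|^s)^{1/s} \leq B_s\|a\|_2$ for $s \geq 1$, where $B_s = \max\{1,\sqrt{s-1}\}$. A quotient of a subspace of $L_p$ has type $p_-$. Its dual is a subspace of a quotient of $L_{p'}$ and has type $\min\{p',2\}$, so the space itself has cotype $p_+$ \citep{MS}. Hence, with $C_p$ depending only on $p$, vectors $x_i$ in a finite-dimensional space $X$ satisfy
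\begin{equation}
\label{eq:type}
\frac{1}{C_p \SQ_p(X)} \Big(\sum_i \|x_i\|^{p_+}\Big)^{1/p_+} \leq \EE \Big\| \sum_i \theta_i x_i \Big\| \leq C_p \SQ_p(X) \Big(\sum_i \|x_i\|^{p_-}\Big)^{1/p_-}.
\end{equation}
An $L_p(\mu)$-valued martingale that starts at $0$ and has uniformly bounded increments has expected norm $O(t^{1/p_-})$ at time $t$ \citep{Pisier}. An ultraproduct of $L_q$ spaces, $1 \leq q<\infty$, is a space $L_q(\mu)$ \citep{Heinrich}, and separable subspaces of $L_q(\mu)$ are isometric to subspaces of $L_q$.

\begin{definition}
An \emph{Orlicz function} is a convex function $M:[0,\infty) \to [0,\infty)$ that vanishes exactly at $0$, normalized by $M(1)=1$. The space $\ell_M$ consists of the sequences with finite norm $\|x\|_M = \inf\{\rho>0 : \sum_i M(|x_i|/\rho) \leq 1\}$, and $\ell_M^d$ is the span of its first $d$ unit vectors. We call $M$ \emph{$p$-admissible} if, for some $C \geq 1$,
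\begin{equation}
\label{eq:adm}
C^{-1} s^{p_+} M(t) \leq M(st) \leq C s^{p_-} M(t) \qquad (0<s,t \leq 1).
\end{equation}
\end{definition}

The function $t^r$ is $p$-admissible exactly when $p_- \leq r \leq p_+$. The left inequality in \eqref{eq:adm} implies the $\Delta_2$ condition at zero, so finitely supported sequences are dense in $\ell_M$ for every $p$-admissible $M$.

Finally, $L_2(\mu)+L_p(\mu)$ carries the norm $\|h\| = \inf\{\|h_1\|_2+\|h_2\|_p : h = h_1+h_2\}$. Put $\Phi(t) = \min\{t^2,t^p\}$ and $I(h) = \int \Phi(|h|)\,d\mu$. Then
\begin{equation}
\label{eq:modular}
\|h\| \leq I(h)^{1/2}+I(h)^{1/p} \qquad \text{and} \qquad I(h) \leq (2\|h\|)^2+(2\|h\|)^p.
\end{equation}
For the first inequality, split $h$ according to which power attains the minimum. For the second, use $\Phi(|h_1+h_2|) \leq \Phi(2|h_1|)+\Phi(2|h_2|)$.

\section{Normed spaces inside diagrams with $w_p$ metric}
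\label{sec:embed}

In this section we embed the finite subsets of $\ell_r$ into $\DGM$ for $p_- \leq r \leq p_+$. The embedding passes first through a space $L_2(\mu)+L_p(\mu)$ and then through the flow space of a planar network.

\begin{definition}
A \emph{network} is a finite connected simple graph $G=(V,E)$ with at least one edge, in which each edge $e$ has an orientation $(e^-,e^+)$ and a conductance $c_e>0$. The \emph{energy} of $u: V \to \R$ is
\[
\En(u) = \sum_{e \in E} c_e\, |u(e^+)-u(e^-)|^{p'}.
\]
The \emph{flow space} $F(G)$ is $\{\xi \in \R^V : \sum_v \xi(v)=0\}$ with the norm $\|\xi\| = \max\{\langle \xi,u\rangle : \En(u) \leq 1\}$.
\end{definition}

For a flow $f \in \R^E$, let $\partial f(v) = \sum_{e^+=v} f_e - \sum_{e^-=v} f_e$. Since $\langle \partial f,u\rangle = \sum_e f_e\,(u(e^+)-u(e^-))$, the Hahn--Banach theorem gives
\begin{equation}
\label{eq:flow}
\|\xi\| = \min\Big\{ \Big(\sum_{e} c_e^{1-p}|f_e|^p\Big)^{1/p} : \partial f = \xi \Big\}.
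\end{equation}

\begin{lemma}
\label{lem:wires}
If $G$ is a planar network, then $\kappa_p(F(G)) = 1$.
\end{lemma}

\begin{proof}
Let $A \subseteq F(G)$ be finite and $\eps>0$. By density, we may assume that the vectors in $A$ are rational. For distinct $\xi,\eta \in A$, use \eqref{eq:flow} to choose a rational flow $f$ with
\[
\partial f = \eta-\xi, \qquad \sum_e c_e^{1-p}|f_e|^p \leq (1+\eps)^p\|\xi-\eta\|^p.
\]
After multiplying by a common denominator, all these vectors and flows are integral. Fix an integer $b \geq \max_{\xi \in A}\|\xi\|_\infty$.

By F\'ary's theorem, $G$ has a drawing $\Gamma \subseteq \R^2_<$ by straight segments that meet only at common endpoints. Let $l_e$ be the length of $e$ in the norm $\|\cdot\|_\infty$. For a large integer $n$, mark
\[
n_e = \lceil n\, c_e\, l_e^{p'} \rceil
\]
points that divide $e$ into $n_e+1$ equal parts. Let $D_\xi$ be the diagram consisting of all marked points and $b+\xi(v)$ copies of each vertex $v$. These diagrams have the same cardinality. It suffices to prove that, as $n \to \infty$ with everything else fixed,
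\begin{equation}
\label{eq:wires}
\|\xi-\eta\| - o(1) \leq n^{1/p'} w_p(D_\xi,D_\eta) \leq (1+\eps)\|\xi-\eta\| + o(1).
\end{equation}

For the upper bound, number the marked points of each edge $e$ from $e^-$ to $e^+$. Match point $i$ of $D_\xi$ with point $i+f_e$ of $D_\eta$ whenever both indices lie in $[n_e]$. Since $p'(p-1)=p$, these pairs contribute at most
\[
\sum_e n_e \Big(\frac{|f_e|\, l_e}{n_e}\Big)^p \leq n^{1-p} \sum_e c_e^{1-p}|f_e|^p
\]
to the $p$th power of the cost. There remain $O(1)$ points, each within $O(1/n)$ of a vertex. Near $v$, the number remaining in $D_\xi$ minus the number remaining in $D_\eta$ is $\xi(v)-\eta(v)+\partial f(v) = 0$. We match these points with each other, which contributes $O(n^{-p})$. This proves the upper bound in \eqref{eq:wires}.

For the lower bound, take an optimal partial matching. Its cost $\rho$ tends to $0$ by the upper bound. As $\Gamma$ has positive distance from the diagonal, for large $n$ the matching is a bijection $a \mapsto a'$, and $\|a-a'\|_\infty \leq \rho$ for all $a$. Choose $u$ with $\En(u)=1$ and $\langle \xi-\eta,u\rangle = \|\xi-\eta\|$, and extend it affinely along the edges. Edges that meet do so at a positive angle, so $u$ is $\Lambda$-Lipschitz on $(\Gamma,\|\cdot\|_\infty)$ for some $\Lambda$ independent of $n$.

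Call $a \in D_\xi$ \emph{regular} if it is a marked point of an edge $e$ and is farther than $\rho$ from every other edge. In that case $a'$ also lies on $e$, and we put $s_a = |u(e^+)-u(e^-)|/l_e$. There are $O(1+\rho n) = o(n)$ other points, and for them we put $s_a=\Lambda$. Then $|u(a)-u(a')| \leq s_a\|a-a'\|_\infty$ for all $a$, and
\[
\sum_a s_a^{p'} \leq \sum_e n_e\, l_e^{-p'} |u(e^+)-u(e^-)|^{p'} + o(n) = n+o(n).
\]
The marked points are common to both diagrams, so H\"older's inequality yields
\[
\|\xi-\eta\| = \sum_{a \in D_\xi} \big(u(a)-u(a')\big) \leq (n+o(n))^{1/p'} \rho. \qedhere
\]
\end{proof}

The next lemma constructs the network. Without its bridges it is the usual diamond graph, whose edge space was analyzed with Haar functions by \citet{DKO}. The diamonds will supply the $L_2$ norm and the bridges the $L_p$ norm.

\begin{lemma}
\label{lem:bridge}
For every finite measure $\mu$ on a finite set, there is a planar network $G$ such that $L_2(\mu)+L_p(\mu)$ embeds linearly into $F(G)$ with distortion at most $2B_pB_{p'}$.
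\end{lemma}

\begin{proof}
Let the atoms of $\mu$ have masses $m_1,\dots,m_N>0$, and put $\lambda_k = m_k^{1/2-1/p}$. Multiplying the $k$th coordinate by $m_k^{1/2}$ identifies $L_2(\mu)+L_p(\mu)$ with $\R^N$ under the norm
\[
\|x\|_\lambda = \inf\big\{ \|y\|_2 + \|(z_k/\lambda_k)_k\|_p : x = y+z \big\}.
\]
The dual norm is $\max\{\|a\|_2, \|(\lambda_k a_k)_k\|_{p'}\}$.

Start with one oriented edge, called the \emph{cell} of level $0$. At step $k = 1,\dots,N$, replace each cell $(s,t)$ of level $k-1$ by two new vertices $b,b'$, the four cells
\[
(s,b), \quad (b,t), \quad (s,b'), \quad (b',t)
\]
of level $k$, numbered $1,2,3,4$ in this order, and a \emph{bridge} $(b',b)$. Bridges are never replaced. Each replacement can be drawn in a thin neighborhood of the old edge, so the final graph $G$ is planar. It is also simple and connected.

The cells of level $k$ are indexed by $[4]^k$. Give $[4]^N$ the uniform probability, and write $\EE_k$ for conditional expectation given the first $k$ coordinates of $\omega \in [4]^N$. Let $\theta_k(\omega)=1$ if $\omega_k \in \{1,4\}$ and $\theta_k(\omega)=-1$ otherwise. These are independent uniform signs. For a function $u$ on the vertices, define
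\begin{align*}
g_k(\omega) &= 2^k (u(t)-u(s)), && \text{where $(s,t)$ is the cell $(\omega_1,\dots,\omega_k)$,}\\
\beta_k(\omega) &= 2^{k-1}(u(b)-u(b')), && \text{where $b,b'$ are inserted in the cell $(\omega_1,\dots,\omega_{k-1})$.}
\end{align*}
Averaging over the four cells of a replacement gives $\EE_{k-1} g_k = g_{k-1}$ and $\EE_{k-1}[\theta_k g_k] = \beta_k$. Consequently, there are vectors $\xi_1,\dots,\xi_N \in F(G)$ with
\begin{equation}
\label{eq:two}
\langle \xi_k,u\rangle = \EE\beta_k = \EE[\theta_k g_N] \qquad \text{for every $u$.}
\end{equation}
Give the cells of level $N$ conductance $4^{-N}2^{Np'}$, and the bridges of step $k$ conductance $4^{1-k}(2^{k-1}\lambda_k)^{p'}$. Then
\[
\En(u) = \EE|g_N|^{p'} + \sum_{k=1}^N \lambda_k^{p'}\, \EE|\beta_k|^{p'}.
\]
We show that $x \mapsto \sum_k x_k\xi_k$ is the required embedding.

Suppose $x=y+z$ and $\En(u) \leq 1$. Using one expression in \eqref{eq:two} for $y$ and the other for $z$, the inequalities of H\"older and Khintchine give
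\[
\Big\langle \sum_k x_k\xi_k, u \Big\rangle = \EE\Big[g_N \sum_k y_k\theta_k\Big] + \sum_k z_k\, \EE\beta_k \leq B_p\|y\|_2 + \|(z_k/\lambda_k)_k\|_p.
\]
Hence $\|\sum_k x_k\xi_k\| \leq B_p\|x\|_\lambda$.

Conversely, choose $a \in \R^N$ with $\|a\|_2 \leq 1$, $\|(\lambda_k a_k)_k\|_{p'} \leq 1$ and $\sum_k a_kx_k = \|x\|_\lambda$. Let $u$ vanish at the two initial vertices, and at step $k$ set
\[
u(b) = \frac{u(s)+u(t)}{2} + 2^{-k}a_k, \qquad u(b') = \frac{u(s)+u(t)}{2} - 2^{-k}a_k.
\]
Then $\beta_k = a_k$ and $g_k = g_{k-1}+a_k\theta_k$. Thus $g_N = \sum_k a_k\theta_k$, and $\En(u) \leq B_{p'}^{p'}+1 \leq (2B_{p'})^{p'}$. Since $\langle \sum_k x_k\xi_k,u\rangle = \|x\|_\lambda$, we obtain $\|\sum_k x_k\xi_k\| \geq \|x\|_\lambda/(2B_{p'})$.
\end{proof}

It is classical that disjoint copies of one function span an Orlicz sequence space in $L_2+L_p$; see \citet{JMST} for such constructions. For example, copies of $t^{-1/r}$ on $(0,\infty)$ span $\ell_r$ when $p_-<r<p_+$. We include a proof of the finite version that we need.

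\begin{lemma}
\label{lem:orlicz}
Let $M$ be $p$-admissible. Each $\ell_M^d$ embeds linearly into $L_2(\mu)+L_p(\mu)$, for some finite measure $\mu$ on a finite set, with distortion bounded independently of $d$.
\end{lemma}

\begin{proof}
If $p=2$, then $M(t)$ is comparable to $t^2$ on $[0,1]$ and the claim is immediate. Otherwise let $\delta = p_+-p_->0$, and define $\psi$ on $(0,1]$ by $\psi(t^\delta) = M(t)/t^{p_-}$. Condition \eqref{eq:adm} says that $\psi(v) \leq C\max\{1,v/w\}\psi(w)$ for all $v,w \in (0,1]$. Therefore the concave non-decreasing function
\[
\tilde\psi(v) = \inf_{0<w \leq 1} (1+v/w)\,\psi(w)
\]
satisfies $\psi/C \leq \tilde\psi \leq 2\psi$.

Choose $J$ with $d\,M(2^{-J/\delta}) \leq 1/2$. Let $\chi$ be the piecewise linear interpolant on $[0,1]$ of the value $0$ at $0$ and the values of $\tilde\psi$ at $2^{-J},\dots,2^{-1},1$. By concavity, $\chi \leq \tilde\psi$ on $(0,1]$ and $\chi \geq \tilde\psi/2$ on $[2^{-J},1]$. As $\chi$ is itself concave and non-decreasing, it has the form $\chi(v) = \sum_{j=0}^J b_j\min\{1,2^jv\}$ with $b_j \geq 0$. With $\tau_j = 2^{j/\delta}$ and $m_j = b_j\tau_j^{-p_-}$, this reads
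\[
t^{p_-}\chi(t^\delta) = \sum_{j=0}^J m_j\,\Phi(\tau_j t) \qquad (0 \leq t \leq 1).
\]
Let $\mu$ give mass $m_j$ to each point $(i,j)$ of $[d] \times \{0,\dots,J\}$, and send $x \in \ell_M^d$ to the function $h_x(i,j) = \tau_jx_i$. If $\|x\|_M=1$, then $\sum_i M(|x_i|)=1$, and the coordinates with $|x_i|^\delta<2^{-J}$ contribute at most $1/2$ to this sum. Hence
\[
\frac{1}{4C} \leq I(h_x) = \sum_i |x_i|^{p_-}\chi(|x_i|^\delta) \leq 2.
\]
By \eqref{eq:modular}, $\|h_x\|$ lies between two positive constants that depend only on $p$ and $C$.
\end{proof}

\begin{theorem}
\label{thm:embed}
Let $1<p<\infty$. If $M$ is a $p$-admissible Orlicz function, then $\kappa_p(\ell_M)<\infty$. If $p_- \leq r \leq p_+$, then $\kappa_p(\ell_r) = \kappa_p(L_r) = 1$.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:bridge} and \ref{lem:orlicz}, there is a $K$ such that every $\ell_M^n$ is $K$-isomorphic to a subspace of the flow space of a planar network. Lemma \ref{lem:wires} gives $\kappa_p(\ell_M^n) \leq K$, and density gives $\kappa_p(\ell_M) \leq K$.

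Now let $M(t)=t^r$, and fix $d$ and $\eps>0$. For large $n$, Theorem \ref{thm:krivine} shows that the flow space above has a subspace $(1+\eps)$-isomorphic to $\ell_r^d$. Thus $\kappa_p(\ell_r^d) \leq 1+\eps$ by Lemma \ref{lem:wires}, and so $\kappa_p(\ell_r^d)=1$. Every finite set of integrable simple functions in $L_r$ lies in an isometric copy of some $\ell_r^d$. Hence $\kappa_p(L_r)=1$ by density, and the same holds for its subspace $\ell_r$.
\end{proof}

For $p \leq 2$, these spaces embed into $L_p$ \citep{BDC}, so the new case of Theorem \ref{thm:embed} is $p>2$. In that case it restricts feature maps with values in $L_p$ itself, about which the subsets of $\ell_p$ give no information.

\begin{corollary}
Let $2<p<\infty$, $1 \leq q<\infty$ and $0<\alpha \leq 1$. If $(\Dgm_p, w_p^\alpha)$ has a bi-Lipschitz embedding into $L_q$, then $q \geq p$ and $\alpha \leq 2/q$. In particular, $\alpha<1$.
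\end{corollary}

\begin{proof}
Let $2<r \leq p$. By Theorem \ref{thm:embed}, the finite subsets of $(L_r,\|x-y\|_r^\alpha)$ embed into $L_q$ with bounded distortion. The whole space then has a bi-Lipschitz embedding into an ultrapower of $L_q$, and by separability into $L_q$. Theorem \ref{thm:naor} gives $q \geq r$ and $\alpha \leq r/q$. Take $r=p$ in the first inequality and let $r \to 2$ in the second.
\end{proof}

\section{Lower bounds on the distortion}
\label{sec:lower}

In this section we show that the range in Theorem \ref{thm:embed} is optimal. Optimal matchings need not compose to the identity around a loop, so an embedding into $(Z^n,d_Z)$ need not lift to the linear space $Z^n$. We instead average it into an isometric action of a free group. The averaging adapts a standard argument for amenable groups \citep[see][]{NP}.

\begin{lemma}
\label{lem:sq}
Let $Z$ be a finite-dimensional subspace of $L_p$, and let $X$ be a finite-dimensional normed space. If every finite subset of $X$ embeds with distortion at most $K$ into $(Z^n,d_Z)$ for some $n$, then $\SQ_p(X) \leq K$.
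\end{lemma}

\begin{proof}
Fix $0<\eps<1$ and unit vectors $x_1,\dots,x_N \in X$ whose absolutely convex hull contains the ball of radius $1-\eps$. Write $Sa = \sum_j a_jx_j$ for $a \in \R^N$. We will find vectors $y_1,\dots,y_N$ in a space $L_p(\mu)$ with
\begin{equation}
\label{eq:lift}
\|y_j\| \leq K \qquad \text{and} \qquad \|Sa\| \leq \Big\|\sum_j a_jy_j\Big\| \quad (a \in \R^N).
\end{equation}
Then $y_j \mapsto x_j$ defines a linear contraction from the span of the $y_j$ onto $X$, and the image of the ball of radius $K$ contains the ball of radius $1-\eps$. Hence $\SQ_p(X) \leq K/(1-\eps)$, which suffices.

For $m \in \mathbb{N}$, let $B = \{0,\dots,m-1\}^N$. After rescaling, the hypothesis gives an $n$ and tuples $P_z \in Z^n$ with
\[
\|Sz-Sz'\| \leq d_Z(P_z,P_{z'}) \leq K\|Sz-Sz'\| \qquad (z,z' \in B).
\]
Let $Y_m$ be the space of functions $h: B \times [n] \to Z$ with $\|h\|^p = m^{-N}\sum_{z,i}\|h(z,i)\|_Z^p$, and put $P(z,i) = P_z(i)$. For $j \in [N]$, define a permutation $T_j$ of $B \times [n]$ and a vector $v_j \in Y_m$ as follows. If $z+e_j \in B$, choose a permutation $\sigma$ attaining $d_Z(P_z,P_{z+e_j})$ and set
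\[
T_j(z,i) = (z+e_j,\sigma(i)), \qquad v_j(z,i) = P(T_j(z,i))-P(z,i).
\]
Otherwise set $T_j(z,i) = (z-(m-1)e_j,i)$ and $v_j(z,i)=0$. Then $\|v_j\| \leq K$, and $A_jh = h \circ T_j+v_j$ is an invertible affine isometry of $Y_m$.

At every point $(z,i)$ with $z \pm e_j \in B$, with the corresponding sign, we have
\[
A_j^{\pm1}h + P = (h+P) \circ T_j^{\pm1}.
\]
Let $g$ be a word of length $l$ in the $A_j^{\pm1}$, and let $\bar g \in \Z^N$ be its vector of exponent sums. If $z \in \{l,\dots,m-1-l\}^N$, induction shows that $g(0) = P \circ T-P$ on $\{z\} \times [n]$, where $T$ maps this set bijectively onto $\{z+\bar g\} \times [n]$. Therefore $\|g(0)\|^p \geq (1-2l/m)^N\|S\bar g\|^p$ for $m>2l$.

Let $Y$ be the ultraproduct of the spaces $Y_m$ along a free ultrafilter. It is a closed subspace of some $L_p(\mu)$. Keeping the same notation, we obtain invertible affine isometries $A_jh = U_jh+v_j$ of $Y$ with $\|v_j\| \leq K$ and
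\begin{equation}
\label{eq:word}
\|g(0)\| \geq \|S\bar g\| \qquad \text{for every word $g$.}
\end{equation}
Since $Y$ is reflexive, the mean ergodic theorem shows that
\[
\frac{1}{L}A_j^L(0) = \frac1L\sum_{k=0}^{L-1}U_j^kv_j \longrightarrow y_j \qquad (L \to \infty),
\]
where $U_jy_j=y_j$ and $\|y_j\| \leq K$. From $A_j^{-L}(0) = -U_j^{-L}A_j^L(0)$ we also get $\frac1L A_j^{-L}(0) \to -y_j$.

It remains to prove the second inequality in \eqref{eq:lift}, and we may assume $\sum_j|a_j|=1$. Fix $L$, and let $s_1,s_2,\dots$ be independent random words, each equal to $A_j^{L\sgn a_j}$ with probability $|a_j|$. Let $g_t = s_1s_2\cdots s_t$, let $R_t$ be its linear part, with $R_0$ the identity, and put $h_L = \EE\, s_1(0)$. Then
\[
g_t(0) = \sum_{k=1}^t R_{k-1}h_L + \sum_{k=1}^t R_{k-1}\big(s_k(0)-h_L\big).
\]
The first sum has norm at most $t\|h_L\|$. The second is a martingale whose increments have norm at most $2KL$, so its expected norm is $O(t^{1/p_-}) = o(t)$. Since $\EE\,\bar g_t = tLa$, Jensen's inequality and \eqref{eq:word} give
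\[
tL\|Sa\| \leq \EE\|S\bar g_t\| \leq \EE\|g_t(0)\| \leq t\|h_L\|+o(t).
\]
Thus $\|Sa\| \leq \|h_L/L\|$. Finally, $h_L/L \to \sum_j a_jy_j$ as $L \to \infty$, which proves \eqref{eq:lift}.
\end{proof}

\begin{theorem}
\label{thm:sharp}
Let $1<p<\infty$.
\begin{enumerate}
\item Every finite-dimensional normed space $X$ satisfies $\SQ_p(X) \leq 2^{1/p}\kappa_p(X)$.
\item Let $1 \leq r \leq \infty$, and let $\gamma$ be the distance from $1/r$ to $[1/p_+,1/p_-]$. For every $d$,
\[
\frac{d^\gamma}{2C_p} \leq \kappa_p(\ell_r^d) \leq d^\gamma.
\]
In particular, $\kappa_p(\ell_r)=1$ if $p_- \leq r \leq p_+$, and $\kappa_p(\ell_r)=\infty$ otherwise.
\item An Orlicz function $M$ satisfies $\kappa_p(\ell_M)<\infty$ if and only if it is $p$-admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
The identity from $\ell_\infty^2$ to $\ell_p^2$ has distortion $2^{1/p}$. So (1) follows from Theorem \ref{thm:pw} and Lemma \ref{lem:sq} with $Z=\ell_p^2$.

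For the lower bound in (2), apply (1) and \eqref{eq:type} to the unit vector basis of $\ell_r^d$, whose signed sums all have norm $d^{1/r}$. For the upper bound, choose $s \in [p_-,p_+]$ with $|1/r-1/s|=\gamma$. The identity from $\ell_r^d$ to $\ell_s^d$ has distortion $d^\gamma$, and $\kappa_p(\ell_s)=1$ by Theorem \ref{thm:embed}.

One direction of (3) is Theorem \ref{thm:embed}. For the other, suppose $\kappa_p(\ell_M)<\infty$. By (1), the inequalities \eqref{eq:type} hold throughout $\ell_M$ with $K = 2C_p\kappa_p(\ell_M)$ in place of $C_p\SQ_p(X)$. Given $0<s,t \leq 1$, put $m = \lceil 1/M(t)\rceil$ and $k = \lceil M(t)/M(st)\rceil$. Take $k$ disjointly supported vectors, each having $m$ coordinates equal to $t$ and all others zero. Since $1 \leq mM(t) \leq 2$, their norms lie in $[1,2]$. Since $1 \leq kmM(st) \leq 4$, their signed sums have norms in $[1/s,4/s]$. Therefore
\[
k^{1/p_+} \leq 4K/s \qquad \text{and} \qquad 1/s \leq 2Kk^{1/p_-}.
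\]
As $k/2 \leq M(t)/M(st) \leq k$, this gives \eqref{eq:adm}.
\end{proof}

Part (1) has an exact converse when there is room for edges to pass each other. Let $\mathcal{P}_p(\R^3)$ be the space of Borel probability measures with finite $p$th moment on Euclidean $\R^3$, with the $p$-Wasserstein metric. Define $\kappa_p^{(3)}$ in the same way as $\kappa_p$, with this space in place of $\DGM$.

\begin{theorem}
\label{thm:three}
If $1<p<\infty$ and $X$ is a finite-dimensional normed space, then $\kappa_p^{(3)}(X) = \SQ_p(X)$.
\end{theorem}

\begin{proof}
Let $Z=\ell_2^3$, which is isometric to a subspace of $L_p$. Any finite set of measures can be approximated by uniform measures on tuples of a common length $n$. On these, the Wasserstein metric is $n^{-1/p}d_Z$ by Birkhoff's theorem. Lemma \ref{lem:sq} therefore gives $\SQ_p(X) \leq \kappa_p^{(3)}(X)$.

Every finite simple graph has a straight drawing without crossings in $\R^3$. The proof of Lemma \ref{lem:wires} uses planarity only to draw the graph. It works for any norm on the ambient space, and its matchings are bijections. Applied to the uniform measures on the multisets $D_\xi$, it gives $\kappa_p^{(3)}(F(G))=1$ for every network $G$. A finite-dimensional quotient of a subspace of $L_p$ is almost isometric to a subspace of a quotient of some $\ell_p^N$. It thus suffices to embed each quotient $X$ of $\ell_p^N$ linearly into flow spaces with distortion tending to $1$.

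Let $Q: \ell_p^N \to X = \R^d$ be the quotient map and put $s_j = Qe_j$. The dual norm of a functional $\varphi$ is $(\sum_j|\varphi(s_j)|^{p'})^{1/p'}$. After an arbitrarily small change of norm, we may assume that the $s_j$ are rational, nonzero and distinct up to sign. After a change of coordinates, the group they generate is $\Z^d$. Consider the Cayley graph with edges $(z,z+s_j)$, all of conductance $1$. Choose a basis of $\ker Q$ consisting of integer vectors. For each basis vector $b$, fix a closed walk from $0$ that takes the step $(\sgn b_j)s_j$ exactly $|b_j|$ times, for every $j$. Let $H$ be a finite connected subgraph containing these walks, the edges $(0,s_j)$ and the coordinate unit vectors. For $B = \{0,\dots,m-1\}^d$, the graph $G = \bigcup_{z \in B}(z+H)$ is connected and has $m^d+O(m^{d-1})$ edges in each direction $s_j$.

For $a \in \R^N$, let $f^a$ be the flow equal to $a_j$ on the edges $(z,z+s_j)$ with $z \in B$, and to zero elsewhere. By \eqref{eq:flow}, $\|\partial f^a\| \leq m^{d/p}\|a\|_p$. For a basis vector $b$ as above, sum the translates by all $z \in B$ of the unit flow along its walk. The result has zero boundary, and it agrees with $f^b$ except on $O(m^{d-1})$ edges, where the difference is $O(1)$. Hence $\|\partial f^b\| = O(m^{(d-1)/p})\|b\|_p$ for all $b \in \ker Q$. Writing $a=a'+b$ with $b \in \ker Q$ and $\|a'\|_p = \|Qa\|$, we obtain
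\[
m^{-d/p}\|\partial f^a\| \leq \|Qa\|+o(1)\|a\|_p.
\]
On the other hand, let $\varphi$ be a functional of norm one with $\varphi(Qa)=\|Qa\|$, regarded as a function on the vertices. Then $\langle \partial f^a,\varphi\rangle = m^d\|Qa\|$ and $\En(\varphi) = (1+o(1))m^d$, so
\[
m^{-d/p}\|\partial f^a\| \geq (1-o(1))\|Qa\|.
\]
Both error terms are uniform in $a$. With $a$ restricted to a fixed complement of $\ker Q$, the maps $Qa \mapsto \partial f^a$ therefore have distortion tending to $1$ as $m \to \infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andoni et~al.(2018)]{ANN}
A.~Andoni, A.~Naor and O.~Neiman. Snowflake universality of Wasserstein spaces. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 51:657--700, 2018.

\bibitem[Bretagnolle and Dacunha-Castelle(1969)]{BDC}
J.~Bretagnolle and D.~Dacunha-Castelle. Application de l'\'etude de certaines formes lin\'eaires al\'eatoires au plongement d'espaces de Banach dans des espaces $L^p$. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 2:437--480, 1969.

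\bibitem[Bubenik and Wagner(2020)]{BW}
P.~Bubenik and A.~Wagner. Embeddings of persistence diagrams into Hilbert spaces. \emph{J. Appl. Comput. Topol.} 4:339--351, 2020.

\bibitem[Dilworth et~al.(2020)]{DKO}
S.~J. Dilworth, D.~Kutzarova and M.~I. Ostrovskii. Lipschitz-free spaces on finite metric spaces. \emph{Canad. J. Math.} 72:774--804, 2020.

\bibitem[Heinrich(1980)]{Heinrich}
S.~Heinrich. Ultraproducts in Banach space theory. \emph{J. Reine Angew. Math.} 313:72--104, 1980.

\bibitem[Johnson et~al.(1979)]{JMST}
W.~B. Johnson, B.~Maurey, G.~Schechtman and L.~Tzafriri. Symmetric structures in Banach spaces. \emph{Mem. Amer. Math. Soc.} 19, no.~217, 1979.

\bibitem[Krivine(1976)]{Krivine}
J.-L. Krivine. Sous-espaces de dimension finie des espaces de Banach r\'eticul\'es. \emph{Ann. of Math.} 104:1--29, 1976.

\bibitem[Mendel and Naor(2008)]{MN}
M.~Mendel and A.~Naor. Metric cotype. \emph{Ann. of Math.} 168:247--298, 2008.

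\bibitem[Milman and Schechtman(1986)]{MS}
V.~D. Milman and G.~Schechtman. \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}. Lecture Notes in Mathematics 1200, Springer, 1986.

\bibitem[Naor(2016)]{Naor}
A.~Naor. Discrete Riesz transforms and sharp metric $X_p$ inequalities. \emph{Ann. of Math.} 184:991--1016, 2016.

\bibitem[Naor and Peres(2011)]{NP}
A.~Naor and Y.~Peres. $L_p$ compression, traveling salesmen, and stable walks. \emph{Duke Math. J.} 157:53--108, 2011.

\bibitem[Pisier(1975)]{Pisier}
G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.} 20:326--350, 1975.

\bibitem[Pritchard and Weighill(2023)]{PW}
N.~Pritchard and T.~Weighill. Coarse embeddability of Wasserstein space and the space of persistence diagrams. arXiv:2307.12884, 2023.

\bibitem[Villani(2003)]{Villani}
C.~Villani. \emph{Topics in Optimal Transportation}. Graduate Studies in Mathematics 58, American Mathematical Society, 2003.

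\bibitem[Wagner(2021)]{Wagner}
A.~Wagner. Nonembeddability of persistence diagrams with $p>2$ Wasserstein metric. \emph{Proc. Amer. Math. Soc.} 149:2673--2677, 2021. arXiv:1910.13935.

\bibitem[Zolotov(2018)]{Zolotov}
V.~Zolotov. Markov type constants, flat tori and Wasserstein spaces. \emph{Geom. Dedicata} 195:249--263, 2018.

\end{thebibliography}

\end{document}
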